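# On Computing Probabilistic Explanations for Read-k Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\delta$-sufficient reason explains a decision by listing features of the instance that preserve it with probability at least $\delta$ when the other features are drawn at random. For decision trees, a smallest such explanation is hard even to approximate, yet it can be found in polynomial time if no feature is tested twice. We ask what happens when each feature is tested at most $k$ times in the whole tree. The task is to find a $(\delta-\varepsilon)$-sufficient reason that is no larger than a minimum $\delta$-sufficient reason. For all fixed $k\ge2$ and $0<\varepsilon<\delta<1$, we show that under the Exponential Time Hypothesis (ETH) its time complexity on trees with $N$ leaves is
$$\exp\exp\big((\log N)^{1/2+o(1)}\big).$$
Under ETH, the task is thus neither in polynomial time nor NP-hard. For arbitrary $k$ and $\varepsilon$, our algorithm has top exponent $\varepsilon^{-1}\sqrt{\log N}\,\log k$, up to a factor $O((\log\log N)^2)$, and we prove lower bounds that essentially match it in all three parameters.

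## 1 Introduction

**Context.** Formal explainability looks for explanations whose quality can be proved. A basic example is a *sufficient reason*, a part of an instance that forces its classification. Since such parts can be long, Wäldchen et al. (2021) and Izza et al. (2021) studied *$\delta$-sufficient reasons* ($\delta$-SRs), which only have to preserve the classification with probability $\delta$.

Short explanations are hard to find even for decision trees. Barceló et al. (2020) proved NP-hardness for $\delta=1$, and Arenas et al. (2022) extended it to every fixed $\delta$. Kozachinskiy (2023) ruled out even very coarse polynomial-time approximations, unless SAT has quasi-polynomial algorithms. Known positive results change the model or the guarantee. They concern linear classifiers (Subercaseaux et al., 2025), random instances (Blanc et al., 2021), ratios that depend on a curvature parameter (Bounia and Koriche, 2023), or global explanations (Bassan et al., 2026).

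**Problem.** The difficulty comes from features that label several nodes, since one occurrence may favor including the feature in the explanation while another favors omitting it. Arenas et al. (2022) measure this interaction by the *split number*, the largest number of features that a subtree shares with the rest of the tree. They compute minimum $\delta$-SRs in polynomial time when it is bounded.

The split number limits *how many* features are repeated. We ask what happens if we instead limit *how often* each feature is repeated. A tree is *read-$k$* if each feature labels at most $k$ nodes. Read-once trees are exactly those of split number zero, but a read-twice tree can have split number linear in its size. To our knowledge, $\delta$-SRs have not been studied under this restriction.

One might expect it to make no difference, since MAX-SAT remains NP-hard to approximate when each variable occurs a bounded number of times. Explanations turn out to behave differently.

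**Our results.** We allow a slack $\varepsilon$ in the probability, and no loss in size.

1. Kozachinskiy's inapproximability theorem already holds for read-twice trees. Under ETH, they require time $\exp\exp(\Omega(\sqrt{\log N}))$. For $k=2^{O(\sqrt{\log N})}$ our reduction is polynomial, which also weakens the assumption of his theorem to $\mathrm P\ne\mathrm{NP}$.

2. A deterministic algorithm solves the problem in time
$$\exp\exp\Big(O\big(\varepsilon^{-1}\sqrt{\log N}\cdot\log(k\log N)\cdot\log\log N\big)\Big).$$
For fixed $k$ and $\varepsilon$ this is $2^{N^{o(1)}}$, whatever the split number.

3. If $1/\varepsilon$ grows as $(\log N)^a$ and $\log k$ as $(\log N)^b$, the problem is NP-hard when $a+b>1/2$. Otherwise, under ETH, its complexity is $\exp\exp((\log N)^{1/2+a+b+o(1)})$.

**Organization of the paper.** Sections 2 and 3 fix the terminology and state the problem. Section 4 gives the hardness result, and Section 5 gives the algorithm and the trade-off. Section 6 lists open questions. Full proofs are in the appendix.

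## 2 Background

An *instance* is a vector $x\in\{0,1\}^n$. A *decision tree* $T$ has leaves labeled true or false. Each internal node is labeled by a feature and has a $0$-child and a $1$-child, and no feature repeats along a path. We write $T(x)=1$ if $x$ reaches a true leaf. The number of leaves is $N$. Features that label no node are ignored, so $n<N$. The *weight* of a node of depth $t$ is $2^{-t}$, the probability that a uniform instance reaches it.

We write $\log$ for the binary logarithm. We use only the following consequence of ETH (Impagliazzo and Paturi, 2001): for some $c>0$, satisfiability of 3-CNF formulas of length $m$ cannot be decided in time $\exp(m^c)$.

## 3 Probabilistic Sufficient Reasons and Repeated Features

**Definition 1.** A *completion* of a set $S$ of features is an instance that agrees with $x$ on $S$. Let $p(S)$ be the probability that $T(z)=T(x)$ for a uniform completion $z$ of $S$. The set $S$ is a *$\delta$-SR* for $x$ under $T$ if $p(S)\ge\delta$. It is *minimum* if no $\delta$-SR has fewer features.

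By exchanging edge labels and leaf labels, we assume from now on that $x=(1,\dots,1)$ and $T(x)=1$. So $p(S)$ is the acceptance probability when the features of $S$ are fixed to $1$, and we use this as the meaning of $p(S)$ for all auxiliary trees. It is computable in polynomial time.

The two closest earlier results are the following.

**Theorem 1 (Arenas et al., 2022).** *Minimum $\delta$-SRs can be computed in polynomial time on trees of bounded split number, and hence on read-once trees.*

**Theorem 2 (Kozachinskiy, 2023).** *Fix $\sigma\in(0,1/2)$. Unless SAT has a quasi-polynomial algorithm, no polynomial-time algorithm distinguishes pairs $(T,x)$ with a $(1-\sigma)$-SR of size at most $n^\sigma$ from those whose $\sigma$-SRs all have size at least $n-n^\sigma$.*

**Example 1.** Let the root test feature $1$, and let both children test feature $2$. The $0$-subtree accepts if $z[2]=1$. The $1$-subtree accepts if $z[2]=0$, or if a long conjunction of further features holds. Fixing feature $2$ helps one side and hurts the other, so $p(\emptyset)$ and $p(\{2\})$ are both close to $1/2$. Treating its two occurrences independently would wrongly promise about $3/4$. Fixing feature $1$ removes the conflict, because one side becomes unreachable. Our algorithm is based on this last effect.

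We study the following relaxation, whose guarantee was considered for linear models by Subercaseaux et al. (2025).

> **PROBLEM:** Approx-Minimum-SR
>
> **INPUT:** A decision tree $T$, an instance $x$, and rationals $0<\varepsilon<\delta\le1$
>
> **OUTPUT:** A $(\delta-\varepsilon)$-SR for $x$ under $T$ that is no larger than a minimum $\delta$-SR

## 4 The Hardness of Probabilistic Sufficient Reasons on Read-k Trees

Our reduction has a parameter $\kappa$ that trades repetitions for size.

**Theorem 3.** *Fix $\sigma\in(0,1/2)$. Given a sufficiently long 3-CNF formula $\varphi$ of length $m$ and an integer $1\le\kappa\le\sqrt{\log m}$, one can build a tree $T$ and an instance $x$, in time polynomial in $N$, such that:*

1. *$\log N=\Theta(\log^2m/\kappa^2)$;*
2. *$T$ is read-$2^{O(\kappa)}$, and it is read-twice if $\kappa=1$;*
3. *if $\varphi$ is satisfiable, some $(1-\sigma)$-SR has size at most $n^\sigma$;*
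4. *otherwise, every $\sigma$-SR has size at least $n-n^\sigma$.*

*Proof sketch.* As in Arenas et al. (2022), a complete binary tree selects a random constraint of a hard instance. As in Kozachinskiy (2023), we repeat this experiment and discourage fixing selector features by counting zeros. To keep repetitions low, every selector node has its own feature, which lets an explanation bias the selection adaptively. We control this with one score for the entire path: passed constraints earn points, and each fixed selector node costs one point on average. In the unsatisfiable case, the score has no positive drift under any explanation. ∎

Take $\sigma\le\min\{1-\delta,\delta-\varepsilon\}$, and either $\kappa=1$ or $\kappa=\lfloor\sqrt{\log m}\rfloor$.

**Corollary 1.** *Fix $0<\varepsilon<\delta<1$. Under ETH, there is $c>0$ such that* Approx-Minimum-SR *on read-twice trees cannot be solved in time $\exp\exp(c\sqrt{\log N})$. On read-$2^{O(\sqrt{\log N})}$ trees it is NP-hard.*

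## 5 Subexponential Cases

### 5.1 The algorithm

For $\kappa=1$, the reduction has quasi-polynomial size. The next theorem shows that, under ETH, no polynomial reduction exists.

**Theorem 4.** Approx-Minimum-SR *on read-$k$ trees can be solved deterministically in time*
$$\exp\exp\Big(O\big(\varepsilon^{-1}\sqrt{\log N}\cdot\log(k\log N)\cdot\log\log N\big)\Big)$$
*times a polynomial in the input length.*

*Proof sketch.* We *steer* an explanation by adding features to it independently with probability $\lambda\approx\varepsilon/\sqrt{\log N}$. On average, this moves the distribution of the path by only $\lambda\sqrt{\log N}$ in total variation. However, a node that requires $W$ zeros not shared with the current path stays reachable with probability at most $e^{-\lambda W}$. This contrast between $\sum\lambda^2$ and $\sum\lambda$ is familiar from Kakutani's (1948) theorem on product measures. Taking $W$ slightly larger than $1/\lambda$, we use it three times.

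First, steering repairs conflicts between distant occurrences of a feature, so it suffices to find a solution that is consistent on nearby occurrences. Second, after steering an optimal solution, two typical paths that share a feature have nearly the same zeros before it. This lets us cut each level into mutually distant groups of $2^{O(W\log\log N)}$ nodes, which we search recursively. Third, steering near the root thins out the deep part of an explanation, which pays for all the added features. ∎

**Corollary 2.** *Assume ETH, and fix $k\ge2$ and $0<\varepsilon<\delta<1$. Then* Approx-Minimum-SR *on read-$k$ trees has no quasi-polynomial algorithm, and it is not NP-hard under polynomial-time Turing reductions.*

### 5.2 Where NP-hardness begins

The dependence on $\varepsilon$ and $k$ in Theorem 4 is also essentially optimal.

**Theorem 5.** *Fix $a,b\ge0$, and restrict* Approx-Minimum-SR *to read-$2^{(\log N)^b}$ trees and to $\varepsilon\ge\frac14(\log N)^{-a}$.*

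1. *If $a+b\le1/2$, it is solvable in time $\exp\exp((\log N)^{1/2+a+b+o(1)})$. Under ETH, $1/2+a+b$ cannot be replaced by a smaller constant.*
2. *If $a+b>1/2$, it is NP-hard.*

## 6 Conclusions and Future Work

With constant slack and under ETH, the cost of explaining a tree changes twice as repetitions increase. It stops being polynomial at $k=2$, and the problem becomes NP-hard when $\log k$ is about $\sqrt{\log N}$. Our algorithm establishes an asymptotic bound and is not intended for practical use. Some questions remain.

1. For fixed $k$ and $\varepsilon$, the top exponents in our bounds differ by a factor $(\log\log N)^2$. Can it be removed?
2. Does Theorem 4 extend to arbitrary product distributions?
3. Can inclusion-minimal $\delta$-SRs be computed in polynomial time on read-twice trees?

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.*, 237, 2000.
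- M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. *NeurIPS*, 2022. arXiv:2207.12213.
- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32, 1985.
- P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- S. Bassan, X. Huang, and G. Katz. Unifying formal explanations: A complexity-theoretic perspective. *ICLR*, 2026.
- G. Blanc, J. Lange, and L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.
- L. Bounia and F. Koriche. Approximating probabilistic explanations via supermodular minimization. *UAI*, 2023.
- D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.*, 27, 1998.
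- R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.
- Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Efficient explanations with relevant sets. arXiv:2106.00546, 2021.
- S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 49, 1948.
- A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv:2304.02781, 2023.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.
- B. Subercaseaux, M. Arenas, and K. S. Meel. Probabilistic explanations for linear models. *AAAI*, 2025.
- S. Vadhan. Pseudorandomness. *Found. Trends Theor. Comput. Sci.*, 7, 2012.
- S. Wäldchen, J. MacDonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 70, 2021.
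- D. Zuckerman. Randomness-optimal oblivious sampling. *Random Struct. Algorithms*, 11, 1997.

# Appendix

**Organization.** Appendices A, B and C prove Theorems 3, 4 and 5, respectively. Appendix B can be read on its own.

## A Proof of Theorem 3

We use two known facts. Let $\alpha(G)$ denote the independence number of a graph $G$.

**Fact 1** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998; Alimonti and Kann, 2000). *There are a rational $\gamma_0>0$ and a polynomial-time map from a 3-CNF formula $\varphi$ to a number $\alpha_0$ and a graph $G$, with $\nu$ vertices and maximum degree at most $3$, such that $\alpha(G)\ge\alpha_0+\gamma_0\nu$ if $\varphi$ is satisfiable, and $\alpha(G)\le\alpha_0$ otherwise.*

**Fact 2** (expander walks; Gillman, 1998; Vadhan, 2012, Chapter 4). *Fix $\theta>0$. For even $\ell_0$ and $\kappa\ge1$, there is an efficient map from seeds in $\{0,1\}^\ell$ to lists of $d$ elements of $\{0,1\}^{\ell_0}$, where $d=O(\kappa)$ and $\ell=\ell_0+O(\kappa)$, with two properties. Each entry is uniform when the seed is uniform. For every $g:\{0,1\}^{\ell_0}\to[0,1]$, the average of $g$ on the list exceeds the mean of $g$ by more than $\theta$ for at most a fraction $\theta2^{-\kappa}$ of the seeds.*

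Apply Fact 1, taking disjoint copies to ensure $\nu\ge m$. Let $e$ be the number of edges, and let $2^{\ell_0}$ be the least power of $4$ that is at least $\nu+e$. Put
$$\mu=\frac{e+\alpha(G)/8}{2^{\ell_0}},\qquad \mu_0=\frac{e+\alpha_0/8}{2^{\ell_0}},\qquad \gamma=\frac{\gamma_0}{80}.$$
As $2^{\ell_0}\le10\nu$, we have $\mu\ge\mu_0+\gamma$ if $\varphi$ is satisfiable, and $\mu\le\mu_0$ otherwise.

**Tests.** Give each vertex three features. Assign to each edge one feature of each endpoint, using no feature for two edges. A *vertex test* passes if its three features are $0$. An *edge test* passes if at least one of its two features is $1$. Add tests that always fail until there are $2^{\ell_0}$ tests.

**Lemma 1.** *For every $S$, a uniform test passes on a uniform completion of $S$ with probability at most $\mu$. Equality holds for some set $S_G$ of test features.*

*Proof.* Let $I$ be the set of vertices with no feature in $S$, and let $e(I)$ count the edges inside $I$. The passing probabilities sum to at most $|I|/8+e-e(I)/4$. This is at most $e+\alpha(G)/8$, because $|I|-e(I)\le\alpha(G)$. For equality, take the features of all vertices outside a maximum independent set. ∎

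**Blocks.** A *block* starts with a *selector*, a complete binary tree of depth $\ell$ with a fresh feature at every internal node. The edge labels on a selector path form a seed.

- If $\kappa=1$, let $\ell=\ell_0$ and $d=1$. The seed names one test, which is evaluated by a chain of nodes that stops at the first $1$. The block is read-twice.
- If $\kappa>1$, the seed names a list of $d$ tests, by Fact 2 with $\theta=\gamma/8$. A complete tree reads their at most $3d$ features. Each test belongs to at most $d2^{\ell-\ell_0}$ lists, so the block is read-$2^{O(\kappa)}$.

In both cases $\ell=\Theta(\log m)$, $\kappa^2\le\ell$, and the block has $2^{\Theta(\ell)}$ leaves.

Run a block on a uniform completion of $S$. Let $F$ be the number of zeros in the seed, $Y$ the number of visited selector nodes with feature in $S$, and $X$ the fraction of the $d$ tests that pass. Put $\zeta=\kappa X-\min\{Y,\kappa\}$.

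**Lemma 2.** *For every $S$ we have $\mathbb E\zeta\le\kappa(\mu+\gamma/4)$. For $S=S_G$ we have $Y=0$ and $\mathbb E\zeta=\kappa\mu$.*

*Proof.* The second claim follows from Lemma 1, since each listed test is uniform. For the first, note that $\zeta\le\kappa X\cdot\mathbf 1[Y<\kappa]$. A seed determines $Y$, and it is reached with probability $0$ or $2^{Y-\ell}$. Given the seed, the expectation of $X$ is the average passing probability of its tests.

If $\kappa=1$, only seeds of probability $2^{-\ell}$ contribute, so Lemma 1 gives $\mathbb E\zeta\le\mu$. If $\kappa>1$, we use the standard robustness of samplers to imperfect seeds (Zuckerman, 1997). The seeds with $Y<\kappa$ and average above $\mu+\gamma/8$ have total probability at most $2^\kappa\cdot2^{-\kappa}\gamma/8=\gamma/8$. The bound follows. ∎

**Rounds.** Start with one block and replace each of its leaves by a copy of the block on entirely fresh features. Continue until every path crosses $r$ blocks. This does not increase the number of occurrences of any feature. Using the subscript $i$ for the $i$-th block on a path, define the *score* of a leaf by
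$$\Sigma=\sum_{i=1}^r\big(2F_i-\ell+\kappa X_i\big)-\kappa r(\mu_0+\gamma/4).$$
Let $\Delta=\gamma\kappa r/2$, and let $S^*$ be the union of the copies of $S_G$ over all blocks.

**Lemma 3.** *For every $S$ there is a random variable $\Xi$, determined by a uniform completion of $S$, with $\mathbb E\Xi=0$, $|\Xi|\le3\ell r$ and*
$$\Pr[|\Xi|\ge y]\le4\exp\big(-y^2/(32\ell r)\big)\qquad(y>0).$$
*If $\varphi$ is unsatisfiable, then $\Sigma\le\Xi$. If $\varphi$ is satisfiable and $S=S^*$, then $\Sigma\ge\Xi+\Delta$.*

*Proof.* Let $\xi_i$ be the number of zeros minus the number of ones read in round $i$ at selector nodes with feature outside $S$. Then $2F_i-\ell+\kappa X_i\le\xi_i+\zeta_i$, with equality if $Y_i=0$. Set
$$\Xi=\sum_i\xi_i+\sum_i\big(\zeta_i-\mathbb E[\zeta_i\mid\text{earlier rounds}]\big).$$
The first sum is a martingale with $\ell r$ increments bounded by $1$. The second is a martingale with $r$ increments bounded by $2\kappa\le2\sqrt\ell$. Azuma's inequality, applied to each with deviation $y/2$, gives the tail bound. Since each block has fresh features, Lemma 2 applies to the conditional expectations and gives both claims about $\Sigma$. ∎

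*Proof of Theorem 3.* Label a leaf true if $\Sigma\ge\Delta/2$. Take $r=\lceil c_1\ell/\kappa^2\rceil$, with the constant $c_1$ large enough that $\Pr[|\Xi|\ge\Delta/2]\le\sigma/2$. The tree has $N_0=2^{\Theta(\ell r)}$ leaves. If $\varphi$ is satisfiable then $p(S^*)\ge1-\sigma/2$, and otherwise $p(S)\le\sigma/2$ for all $S$.

To obtain $T(x)=1$ for $x=(1,\dots,1)$, replace the leaf reached by $x$ with a chain computing the conjunction of $(2N_0)^{\lceil1/\sigma\rceil}$ fresh features. Items 1 and 2 hold, and $n^\sigma\ge2N_0$.

The chain lowers $p(S^*)$ by at most $2^{-\ell}\le\sigma/2$, and $|S^*|<N_0$. This gives item 3. If $S$ omits $f$ chain features, the chain raises $p(S)$ by at most $2^{-f}$. So in the unsatisfiable case every $\sigma$-SR has $f\le\log(2/\sigma)$, and it omits at most $N_0+\log(2/\sigma)\le n^\sigma$ features in total. This gives item 4. ∎

## B Proof of Theorem 4

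Set
$$L=\lceil\log N\rceil,\qquad\eta=\frac{\varepsilon}{12},\qquad\lambda=\frac1{\lceil\sqrt L/\eta\rceil},\qquad W=\frac{\lceil\log(4kL/\eta)\rceil}{\lambda},$$
so that
$$(1-\lambda)^W\le\frac{\eta}{4kL}.\tag{1}$$
If $\varepsilon^{-1}\log(kL)>\sqrt L$, or if $N$ is bounded, trying all sets of features meets the time bound. So we may assume that $W=O(\varepsilon^{-1}\sqrt L\log(kL))$, $\log(1/\eta)=O(\log L)$ and $4k^2/\eta\le N$.

For a node $u$, let $Z(u)$ be the set of features whose $0$-edge is taken on the path to $u$. *Contracting* a node means replacing it by its $1$-subtree. This does not change $Z$ at the remaining nodes. Let $T|S$ result from contracting all nodes with feature in $S$. Its true leaves have total weight $p(S)$.

In Sections B.1–B.4, $T$ is any read-$k$ tree with at most $N$ leaves.

### B.1 Steering

To *steer* a set $V$ of features, put each element of $V$ into a random set $R$ independently with probability $\lambda$. Then draw a uniform completion $z$ of $R$.

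**Lemma 4.** *Let $\tau$ be a decision tree with at most $N$ leaves, and steer $V$. Probabilities are over both $R$ and $z$.*

*(a) A set of leaves of total weight $\omega$ is reached by $z$ with probability at least $\omega-\eta$.*

*(b) For every node $u$ and every $Q\subseteq V$,*
$$\Pr[z\text{ reaches }u\text{ and }Q\cap R=\emptyset]\le(1-\lambda)^{|Q\setminus Z(u)|}\Pr[z\text{ reaches }u].$$

*Proof.* (a) The bits of $z$ are independent. Each equals $1$ with probability $1/2$ or $(1+\lambda)/2$. Consider the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_\lambda)$, where $P_0$ and $P_\lambda$ are the leaf distributions of a uniform instance and of $z$. By the chain rule, it is at most $-\frac12\ln(1-\lambda^2)\le\lambda^2$ times the expected depth under $P_0$. That expected depth equals the binary entropy of $P_0$, so it is at most $L$. Pinsker's inequality bounds the total variation distance by $\lambda\sqrt L\le\eta$.

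(b) The pairs $(z[v],\mathbf 1[v\in R])$ remain independent after conditioning on reaching $u$. For $v\in Q\setminus Z(u)$, the condition either ignores $v$ or requires $z[v]=1$. In both cases $v\notin R$ has conditional probability at most $1-\lambda$. ∎

### B.2 Plans

Fix a size bound $1\le K\le N$. Put $C=2kK$ and $D=\lceil\log(kC/\eta)\rceil\le2L$.

A *plan* decides node by node, rather than feature by feature, what is fixed. It is built by processing *positions*, starting with the root as the only position of level $0$. A position of level $t<D$ is either *discarded* or given a *stop*. The stop is any node on the path of $1$-edges that starts at the position, possibly the position itself. The nodes passed before the stop are *skipped*. If the stop is internal, it is called a *branch*, and its two children are positions of level $t+1$. Positions of level $D$ are left untouched.

For a plan $P$, obtain $T_P$ by contracting the skipped nodes and replacing discarded positions by false leaves. The *value* of $P$ is the total weight of the true leaves of $T_P$. Its *cost* is the number of skipped nodes. The plan is *separated* if
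$$|Z(w)\setminus Z(u)|\ge W$$
whenever a branch $u$ and a skipped node $w$ have the same feature.

**Lemma 5.** *Given a separated plan of cost at most $C$ and value $\omega$, one can compute in polynomial time a set $S$ with $p(S)\ge\omega-3\eta$ and $|S|\le\rho K$, where $\rho=6k^2/\eta$.*

*Proof.* Steer the set $V$ of features of branches. Every skipped node $w$ has $Z(w)\subseteq V$. Say that $w$ *survives* if $Z(w)\cap R=\emptyset$. Let $S$ consist of $R$ and the features of the surviving skipped nodes. Then $|S|\le2^D+C\le\rho K$.

Call a true leaf of $T_P$ *clean* unless it belongs to the subtree of a level-$D$ position and that subtree contains the feature of some skipped node. There are at most $kC$ such positions, each of weight $2^{-D}$. So the clean leaves have weight at least $\omega-\eta$.

Suppose that $z$ reaches a clean leaf of $T_P$, and that no branch on its path shares a feature with a surviving skipped node. Set the features of $S$ to $1$ in $z$. This changes no value read on that path in $T_P$. Moreover, each skipped node $w$ on the corresponding path in $T$ survives, because $z$ is $0$ on $Z(w)$. So the modified instance reaches the same leaf in $T$. Given $R$, it is a uniform completion of $S$. Therefore $p(S)\ge\Phi(R)$, where
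$$\Phi(R)=\Pr[z\text{ reaches a clean leaf}\mid R]-\sum_{(u,w)}\Pr[z\text{ reaches }u\mid R]\cdot\mathbf 1[Z(w)\cap R=\emptyset].$$
The sum is over branches $u$ and skipped nodes $w$ with the same feature.

A path has at most $D$ branches, and each branch is in at most $k$ pairs. By Lemma 4(b) and (1), the sum has expectation at most $\eta$. With Lemma 4(a), this gives $\mathbb E\Phi\ge\omega-3\eta$.

Finally, $\Phi$ is a signed sum of polynomially many products, each factor of which depends on a single indicator $\mathbf 1[v\in R]$. The method of conditional expectations thus finds $R$ with $\Phi(R)\ge\mathbb E\Phi$ in polynomial time. ∎

### B.3 Searching for a separated plan

Put
$$s=100W,\qquad j=\lceil\log(2L^2/\eta)\rceil,\qquad M_0=ks\,2^{6W+(j+1)s},\qquad M=2^{2W}M_0.$$
Note that $\log M=O(W\log L)$.

The following recursion builds plans. A call receives a *group* of at most $M$ positions of one level $t<D$, a set $\mathcal B$ of positions, and the choices of its ancestor calls. The first call receives the root and $\mathcal B=\emptyset$.

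1. Choose a stop for every position in the group.
2. Reject the choice if some feature labels both a branch and a skipped node, among those chosen in this call and its ancestors.
3. Reject it if a new branch $u$ and some $B\in\mathcal B$ satisfy $|Z(B)\setminus Z(u)|<W$.
4. If $t+1<D$, discard some of the new positions and partition the others into groups of size at most $M$. Make one call for each group, adding the positions of the other groups to its $\mathcal B$.

A plan is *admissible* if it can be produced in this way, or if it discards the root.

**Lemma 6.** *Admissible plans are separated. An admissible plan of largest value among those of cost at most $C$ can be found in time $(NM)^{O(ML)}$.*

*Proof.* Let a branch $u$ and a skipped node $w$ have the same feature. By step 2, they were chosen in incomparable calls. At the last common ancestor of those calls, a position $B$ at or above $w$ was added to the set $\mathcal B$ inherited by the call that chose $u$. Since $Z(B)\subseteq Z(w)$, step 3 gives $|Z(w)\setminus Z(u)|\ge W$.

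To optimize, let each call try all choices and return its best result for every cost up to $C$. Once a choice is fixed, the subcalls are independent and their costs and values add. Their tables can therefore be combined by the knapsack recurrence. A call has at most $N^M(2M+1)^{2M}$ choices, each with at most $2M$ subcalls, and the recursion has depth at most $2L$. ∎

### B.4 A good admissible plan exists

Let $D_1=\lfloor\log K\rfloor$ and $D_0=D_1-W$, which may be negative. Since $D-D_1\le\log(8k^2/\eta)\le W$, we have $D\le D_0+2W$.

We first modify a solution so that nodes with the same feature have similar histories.

**Lemma 7.** *If $|S|\le K$, there are a set $S'$ with $|S'|\le2K$ and a set of* bad *nodes of $T|S'$ such that:*

*(a) the true leaves of $T|S'$ whose paths contain no bad node have weight at least $p(S)-3\eta$;*

*(b) if $u,w$ are not bad, have depth at most $D_0$, and have the same feature, then $|Z(w)\setminus Z(u)|<W$.*

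*Proof.* Call a node of $T|S$ *high* if its depth there is less than $D_1$. Steer the set $V$ of features of high nodes, and let $S'=S\cup R$. As $|V|<K$, we have $|S'|\le2K$. Declare a node $u$ of $T|S'$ bad in either of two cases:

- $u$ is high, and $T|S'$ contains a high node $w$ with the same feature and $|Z(w)\setminus Z(u)|\ge W$;
- $u$ is not high, but its depth in $T|S'$ is at most $D_0$.

Then (b) holds for every $R$. For (a), run $z$ on $T|S$. Given $R$, this amounts to running a uniform instance on $T|S'$.

A high node $w$ has $Z(w)\subseteq V$, and it belongs to $T|S'$ only if $Z(w)\cap R=\emptyset$. By Lemma 4(b) and (1), $z$ meets a bad node of the first kind with probability at most $kD_1\cdot\eta/(4kL)\le\eta$.

Meeting one of the second kind requires at least $W$ features of $R$ among the first $D_1$ nodes of the path. Their expected number is at most $\lambda D_1$, so this has probability at most $\lambda D_1/W\le\lambda^2L\le\eta$.

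By Lemma 4(a), $z$ reaches a true leaf with probability at least $p(S)-\eta$. Hence (a) holds for some $R$. ∎

We now work in $T|S'$. A node of depth $t$ is *balanced* if $\big||Z(u)|-t/2\big|\le W$. A node of depth at most $D_0$ is *regular* if it and all its ancestors are balanced and not bad. Write $\operatorname{dist}(A,B)=|Z(A)\,\triangle\,Z(B)|$. Let $\Gamma_t$ be the graph on the regular nodes of depth $t$ in which $A$ and $B$ are adjacent when $\operatorname{dist}(A,B)\le20W$.

By Lemma 7(b) and balance, the depths of two regular nodes with the same feature differ by less than $6W$. Consequently, if $A,B$ are regular nodes of depth $t$ and $u$ is a regular node at or below $A$, then
$$\big|Z(B)\cap(Z(u)\setminus Z(A))\big|\le6W.\tag{2}$$
Indeed, a feature in this set is read above depth $t$ on the path to $B$. On the path to $u$ it is therefore read at a depth in $[t,t+6W)$.

The next lemma shows that balls in $\Gamma_t$ grow only polynomially with their radius.

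**Lemma 8.** *For all $i\ge0$, every ball of radius $2^i$ in $\Gamma_t$ has at most $ks\,2^{6W+(i+1)s}$ vertices.*

*Proof.* This is clear if $t<s$. Otherwise, take vertices $A,B$ with $\operatorname{dist}(A,B)\le40W$, and let $A',B'$ be their ancestors of depth $t-s$.

By balance, $|Z(A)\setminus Z(A')|\ge s/2-2W>40W$. So some feature of $Z(A)\setminus Z(A')$ belongs to $Z(B)$. Let $u$ and $w$ be the nodes with this feature on the paths to $A$ and $B$, respectively.

Given $A$, there are at most $ks$ possibilities for $w$, each of depth greater than $t-s-6W$. So there are at most $ks\,2^{s+6W}$ possibilities for $B$. This proves the case $i=0$.

Next, $Z(A')\subseteq Z(u)$ and $Z(w)\subseteq Z(B)$, so Lemma 7(b) gives $|Z(A')\setminus Z(B)|<W$. By (2), at most $6W$ elements of $Z(A')$ lie in $Z(B)\setminus Z(B')$. Hence $|Z(A')\setminus Z(B')|<7W$, and by symmetry $\operatorname{dist}(A',B')<14W$.

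Thus two steps in $\Gamma_t$ project to at most one step in $\Gamma_{t-s}$. A ball of radius $2^i$ projects into a ball of radius $2^{i-1}$, and each vertex has at most $2^s$ preimages. Induction on $i$ completes the proof. ∎

**Lemma 9.** *If $|S|\le K$, some admissible plan has cost at most $C$ and value at least $p(S)-6\eta$.*

*Proof.* We split each $\Gamma_t$ by the ball-growing method of Awerbuch (1985). Let $q=\eta/(2L)$. Grow a ball around any vertex until the next layer has at most $q$ times as many vertices as the ball. Put that layer into a set $X_t$, remove both the ball and the layer, and repeat in the remaining graph.

There are at most $2^t\le2^L$ vertices, and $(1+q)^{1/q}\ge2$. So every ball has radius at most $L/q\le2^j$. By Lemma 8, each component of $\Gamma_t-X_t$ has at most $M_0$ vertices. The set $X_t$ has weight at most $q$.

*The plan.* From each position, stop at the first node that is a leaf or has a feature outside $S'$. A position of level $t$ then corresponds to a node of depth $t$ in $T|S'$ with the same set $Z$, and we identify the two. At levels $t\le D_0$, discard the positions that are not regular or belong to $X_t$. Partition the remaining new positions of each call according to the components of $\Gamma_t-X_t$. At later levels, keep all new positions of a call in one group.

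Since $D\le D_0+2W$, all groups have size at most $M$. The cost is at most $k|S'|\le C$.

*Admissibility.* Step 2 never rejects, because skipped features belong to $S'$ and features of branches do not. For step 3, consider a branch $u$ and $B\in\mathcal B$. The node $B$ has some depth $t\le D_0$, and it is not adjacent in $\Gamma_t$ to the depth-$t$ node $A$ on the path to $u$. As $\operatorname{dist}(A,B)>20W$ and both nodes are balanced, $|Z(B)\setminus Z(A)|>9W$.

By (2), the path from $A$ to $u$ acquires at most $6W$ elements of $Z(B)$ down to depth $D_0$. It acquires at most $2W$ afterwards. Hence $|Z(B)\setminus Z(u)|>W$.

*Value.* Start from the true leaves of Lemma 7(a), and exclude three kinds of paths.

- Paths with an unbalanced node of depth at most $D_0$. By Hoeffding's inequality, their weight is at most $2L\exp(-2W^2/L)\le\eta$.
- Paths through some $X_t$. Their weight is at most $(L+1)q\le\eta$.
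- Paths through a level-$D$ position whose subtree in $T$ contains a feature of $S'$. Their weight is at most $C2^{-D}\le\eta$.

Each remaining leaf is a true leaf of $T_P$ with the same weight as in $T|S'$. ∎

### B.5 Removing the loss in size

Lemmas 5, 6 and 9 lose a factor $\rho$ in size. We recover it by guessing the top of the explanation and thinning out the rest. Let $h=12W$.

**Lemma 10.** *One can list in time $N^{O(2^h)}$ a family $\mathcal F$ of sets of features with the following property. For every $S$ there are $S_{\rm top}\in\mathcal F$ and a set $S_{\rm deep}$ such that*
$$|S_{\rm top}|+\rho|S_{\rm deep}|\le|S|\qquad\text{and}\qquad p(S_{\rm top}\cup S_{\rm deep})\ge p(S)-3\eta.$$

*Proof.* For a set $U$ of nodes of $T$, let $\operatorname{anc}(U)$ be the set of features of nodes outside $U$ that have a descendant in $U$. Let $\mathcal F$ consist of all sets $\operatorname{anc}(U)\cup Q$, where $Q$ is a set of features and $|U|,|Q|\le2^{h+1}$.

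Given $S$, let $U$ be the set of nodes of depth at most $h$ in $T|S$. Then $S_0=\operatorname{anc}(U)$ is contained in $S$. Put $S_1=S\setminus S_0$. If $|S_1|\le2^{h+1}$, take $S_{\rm top}=S$ and $S_{\rm deep}=\emptyset$.

Otherwise, steer the features of the nodes of depth less than $h$ in $T|S$, and let $S_{\rm top}=S_0\cup R$. Call a node $u$ of depth $h$ in $T|S$ *rich* if $|Z(u)|\ge3W$. Let $S_{\rm deep}$ consist of the features of $S_1$ that occur in $T$ below a rich node $u$ with $Z(u)\cap R=\emptyset$. Each occurrence lies below at most one rich node, so (1) gives
$$\mathbb E|S_{\rm deep}|\le k|S_1|\Big(\frac{\eta}{4kL}\Big)^3\le\frac{\eta|S_1|}{2\rho}.$$

Consider the true leaves of $T|S$ that have depth less than $h$ or lie at or below a rich node. By Hoeffding's inequality, their weight is at least $p(S)-e^{-h/8}\ge p(S)-\eta$. If $z$ reaches one of them, every contracted node on its path in $T$ has a feature in $S_0\cup S_{\rm deep}$. Setting these features to $1$ in $z$ therefore leads to the same leaf in $T$. By Lemma 4(a),
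$$\mathbb E\,p(S_{\rm top}\cup S_{\rm deep})\ge p(S)-2\eta.$$

By Markov's inequality, $|S_{\rm deep}|\le|S_1|/(2\rho)$ fails with probability at most $\eta$. So some $R$ satisfies this bound together with $p(S_{\rm top}\cup S_{\rm deep})\ge p(S)-3\eta$. For that $R$,
$$|S_{\rm top}|+\rho|S_{\rm deep}|\le|S_0|+2^h+|S_1|/2\le|S|.\qquad∎$$

*Proof of Theorem 4.* For every $S_{\rm top}\in\mathcal F$ and every $1\le K\le N$, apply Lemma 6 to $T|S_{\rm top}$. Convert the resulting plan into a set $\widehat S$ by Lemma 5, and record the candidate $S_{\rm top}\cup\widehat S$. Also record every member of $\mathcal F$. Output a smallest candidate with $p\ge\delta-\varepsilon$.

To prove correctness, apply Lemma 10 to a minimum $\delta$-SR $S$. If $S_{\rm deep}$ is empty, then $S_{\rm top}$ is a suitable candidate. Otherwise take $K=|S_{\rm deep}|$. By Lemmas 5, 6 and 9, the corresponding candidate has size at most $|S_{\rm top}|+\rho K\le|S|$, and its probability is at least $\delta-3\eta-6\eta-3\eta=\delta-\varepsilon$.

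The running time is $N^{O(2^h)}(NM)^{O(ML)}=\exp\exp(O(W\log L))$, times a polynomial in the input length. ∎

## C Proof of Theorem 5

The upper bound follows from Theorem 4. For the lower bounds, we use the construction and notation of Appendix A.

**Parameters.** To exclude an exponent $c_0<1/2+a+b\le1$, choose $c$ with $\max\{c_0,1/2\}<c<1/2+a+b$, or take $c=1/2$ if $a=b=0$. To prove NP-hardness when $a+b>1/2$, take $c=1$.

In each case we can write $c-1/2=a'+b'$, where $(a',b')=t(a,b)$ for some $t\in(0,1)$. Put $\kappa=\lfloor(\log m)^{b'/c}\rfloor$. Since $b'\le c-1/2\le c/2$, we have $\kappa\le\sqrt{\log m}$.

We will reduce 3-SAT to inputs with
$$\log N=\Theta\big((\log m)^{1/c}\big)$$
and a permitted slack. The trees are read-twice if $b=0$. Otherwise they are read-$2^{O((\log N)^{b'})}$ with $b'<b$, so they are permitted for large $m$.

This proves both lower bounds. For $c=1$ the reduction is polynomial. For $c_0<c$, an algorithm with time $\exp\exp((\log N)^{c_0+o(1)})$ would decide 3-SAT in time $\exp(m^{o(1)})$.

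**The case $a=0$.** Apply Theorem 3 with $\sigma=1/4$, and take $\delta=3/4$ and $\varepsilon=1/4$. The size is as required, because $2-2b'/c=1/c$.

**The case $a>0$.** We need leaves with fractional values, which we obtain as in Lemma 2 of Arenas et al. (2022). For a dyadic $q\in[0,1]$, define a read-once tree $Q_q$ recursively.

- $Q_0$ is a false leaf and $Q_1$ is a true leaf.
- For $0<q<1/2$, the root has $0$-subtree $Q_{2q}$ and a false $1$-child.
- For $1/2\le q<1$, the root has a true $0$-child and $1$-subtree $Q_{2q-1}$.

By induction, $Q_q$ has $p(\emptyset)=q$ and $p(S)\le q$ for all $S$.

Use $r=\lceil(\log m)^{1/c-1}\rceil=O(\ell)$ rounds, and let $\beta=\lceil32\sqrt{\ell r\ln\ell}\rceil$. Define
$$\psi(y)=\min\Big\{1,\max\Big\{0,\frac12+\frac{y}{2\beta}\Big\}\Big\},\qquad g=\frac{\Delta}{2\beta}.$$
Replace each leaf of score $\Sigma$ by a fresh copy of $Q_q$, where $q$ is $\psi(\Sigma)$ rounded down to $\lceil2\log\ell\rceil$ binary digits. Let $N_0$ be the resulting number of leaves. Attach the final conjunction as in the proof of Theorem 3, with $\sigma=1/4$. Then $\log N=\Theta(\ell r)$ is as required, and
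$$g=\Theta\Big(\kappa\sqrt{\frac{r}{\ell\log\ell}}\Big)=\Theta\Big(\frac{(\log N)^{-a'}}{\sqrt{\log\log N}}\Big).$$
In particular, $\ell^{-2}=o(g)$, and $\Delta\le\beta/2$ for large $m$.

Lemma 3 gives $\Pr[|\Xi|\ge\beta/2]\le4\ell^{-8}$, $|\Xi|=O(\ell^2)$ and $\mathbb E\Xi=0$. Hence, for $0\le y\le\beta/2$,
$$\mathbb E\,\psi(y+\Xi)=\frac12+\frac{y}{2\beta}+O(\ell^{-6}).$$
Since $\psi$ is nondecreasing, Lemma 3 now yields two bounds.

- If $\varphi$ is satisfiable, then $|S^*|<N_0$ and $p(S^*)\ge1/2+g-O(\ell^{-2})$.
- Otherwise, every $S$ with $|S|<N_0$ has $p(S)\le1/2+O(\ell^{-2})$. Here the conjunction contributes at most $2^{-N_0}$, because $S$ omits at least $N_0$ of its features.

Take $\delta=1/2+3g/4$ and $\varepsilon=g/2$. As $a'<a$, this slack is permitted for large $m$. A solution to Approx-Minimum-SR then has size less than $N_0$ if and only if $\varphi$ is satisfiable. ∎
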